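# Error Curves for Regularization Parameters in Learning Theory: On the Uniqueness of the Best Choice

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Given a Mercer kernel $K$, a number $\gamma>0$, and a sample $\mathbf z=(x_i,y_i)_{i=1}^m$ drawn independently from a measure $\rho$, regularized least squares returns the minimizer $f_{\gamma,\mathbf z}$ of

$$\frac1m\sum_{i=1}^m(f(x_i)-y_i)^2+\gamma\|f\|_K^2 .$$

Let $f_\rho$ be the regression function. We call

$$\mathcal R_{\mathbf z}(\gamma)=\int_X(f_{\gamma,\mathbf z}-f_\rho)^2\,d\rho_X$$

the *error curve* of the sample, and write $\mathcal R_m(\gamma)$ for its expectation.

Cucker and Smale [**4**] bound $\mathcal R_{\mathbf z}(\gamma)$, with confidence $1-\delta$, by a function $E(\gamma)$ which first decreases and then increases. They propose its unique minimizer as the best parameter. One would like to sharpen such a bound until it follows the error itself. This raises two questions. *Which shapes can the true error curve have?* And *how many peaks can $m$ examples produce?*

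Here a peak of height $L$ is a point where the curve exceeds $L$ times its value at some point on each side.

**Main Result.**

(i) *Let $K$ be any $\mathcal C^\infty$, strictly positive definite kernel on a compact domain, and let $s_m>0$ satisfy $ms_m\to0$. There is a single noise-free $\rho$, with $\|f_\rho\|_K\le1$, for which every continuous $g:[0,1]\to[0,\infty)$ is a limit of constant multiples of $u\mapsto\mathcal R_{\mathbf z}(s_mu)$ along a subsequence of sample sizes. The convergence is uniform on $(0,1]$, in mean and in probability. If $ms_m$ stays away from zero, no $\rho$ has this property.*

(ii) *A nonconstant error curve has at most $m$ local minima. For suitable $K$ and $\rho$ it has exactly $m$, with confidence $1-\delta$.*

(iii) *If each example is lost independently with probability $\frac12$, the largest number of peaks of height $2$ that the expected error can have in an interval $[s,es]$ is of order $\sqrt m$.*

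(iv) *Fix $0<\sigma<M$ and $\ell>1$. If no example is lost, $|y|\le M$, and the conditional variance of $y$ is at least $\sigma^2$, the largest number of such peaks in an interval $[s,\ell s]$ is asymptotic to $\ln m/(2I(\ell))$, where $I(\ell)$ is an explicit conformal modulus.*

Part (i) applies to the Gaussian kernel. It implies that no bound with the shape of $E$ can in general follow the error within a constant factor, even at nearly best parameters. Part (iii) comes from a description, up to constants, of all expected error curves in that model. The extremal examples in (ii)–(iv) use the linear kernel in a dimension depending on $m$.

## 2. Error Curves and Their Peaks

Let $X$ be a compact subset of Euclidean space with nonempty interior. Let $K$ be a Mercer kernel on $X$, with reproducing kernel Hilbert space $\mathcal H_K$. Put $K_x=K(x,\cdot)$ and $\kappa^2=\max K(x,x)$. The kernel is *strictly positive definite* if the $K_x$ are linearly independent. Throughout, $y$ is bounded. Recall from [**4**, Theorem 1] that

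$$f_{\gamma,\mathbf z}=\sum_i a_iK_{x_i},\qquad(\gamma m\,\mathrm{Id}+K[\mathbf x])a=\mathbf y,$$

where $K[\mathbf x]=(K(x_i,x_j))_{i,j}$.

We call $\rho$ *noise-free* if $y=f(x)$ for some $f\in\mathcal H_K$. With $T=\frac1m\sum_iK_{x_i}\otimes K_{x_i}$, the residual then satisfies

$$r=f-f_{\gamma,\mathbf z}=\gamma(T+\gamma)^{-1}f,\qquad\|r\|_K\le\|f\|_K,\qquad\langle Tr,r\rangle\le\tfrac14\gamma\|f\|_K^2.\tag{1}$$

A *linear problem* consists of the kernel $\langle x,t\rangle$ on a Euclidean ball and a finitely supported $\rho$.

We will sometimes let each example be *lost*, independently, with probability $q$. Its term is then deleted from the empirical error, and the factor $1/m$ is kept. Equivalently, the example is replaced by a symbol $\emptyset$ with $K_\emptyset=0$ and label $0$. The expected error is then denoted by $\mathcal R_{m,q}$, so that $\mathcal R_{m,0}=\mathcal R_m$.

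A function $R\ge0$ has $k$ *peaks of height* $L$ in an interval if the interval contains $\gamma_0<\dots<\gamma_{2k}$ with

$$R(\gamma_{2j-1})>L\max\{R(\gamma_{2j-2}),R(\gamma_{2j})\},\qquad j=1,\dots,k.$$

We first check that high peaks need small $\gamma m$.

**Lemma 1.** *Let $G$ be a positive semidefinite matrix, $\lambda>0$, $H=\lambda(\lambda+G)^{-1}$, and $h_i=H_{ii}$. Let $G_{(i)}$ be $G$ without its $i$th row and column, and let $g_i=(G_{ji})_{j\ne i}$. Then:*

(a) $\lambda/(\lambda+G_{ii})\le h_i\le1$, $\;H_{ij}^2\le h_ih_j$, *and* $\sum_{j\ne i}H_{ij}^2\le\frac14$;

(b) $(H_{ji})_{j\ne i}=-h_i(\lambda+G_{(i)})^{-1}g_i$;

(c) *the entries of $\lambda(\lambda+G_{(i)})^{-1}$ are $H_{jk}-H_{ji}H_{ik}/h_i$.*

*Proof.* We have $0<H\le\mathrm{Id}$ and $H_{ii}(H^{-1})_{ii}\ge1$. Also $\sum_{j\ne i}H_{ij}^2=(H^2)_{ii}-h_i^2\le h_i-h_i^2$. This gives (a). Parts (b) and (c) are the formulas for block inversion. □

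**Proposition 1.** *For all $K$, $\rho$, and $0<\gamma_0\le\gamma_1\le\gamma_2$,*

$$\mathcal R_m(\gamma_1)\le\Big(1+\frac{\kappa^2}{m\gamma_0}\Big)^4\big(\mathcal R_m(\gamma_0)+\mathcal R_m(\gamma_2)\big).$$

*Proof.* Draw one more point $x_0$. Apply Lemma 1 to the kernel matrix of $x_0,\dots,x_m$, with $\lambda=\gamma m$. Writing $\mathbf f=(f_\rho(x_i))_{i=0}^m$, part (b) gives

$$f_\rho(x_0)-f_{\gamma,\mathbf z}(x_0)=h_0^{-1}\Big((H\mathbf f)_0+\sum_{i\ge1}H_{0i}(y_i-f_\rho(x_i))\Big).$$

Let $\sigma^2(x)$ be the conditional variance of $y$. By exchangeability,

$$(m+1)\mathcal R_m(\gamma)=\mathbb E\sum_jh_j^{-2}(H\mathbf f)_j^2+\mathbb E\sum_i\sigma^2(x_i)\sum_{j\ne i}h_j^{-2}H_{ji}^2 .$$

By (a) and (b), for $\gamma\ge\gamma_0$ this is within a factor $(1+\kappa^2/(m\gamma_0))^{2}$ of

$$\mathbb E\|H\mathbf f\|^2+\mathbb E\sum_i\sigma^2(x_i)\|(\lambda+G_{(i)})^{-1}g_i\|^2 .$$

The first term is nondecreasing in $\gamma$ and the second is nonincreasing. The statement follows. □

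## 3. Prescribing the Error Curve

For a continuous $g:[0,1]\to[0,\infty)$ and a function $\varphi$ on $(0,\infty)$, let

$$\Delta(\varphi,g)=\sup_{0<u\le1}|\varphi(u)-g(u)|+\sup_{u\ge1}\,(g(1)-\varphi(u))_+ .$$

The second term prevents a lower minimum from appearing to the right of the window. We say that $\rho$ *draws $g$ within $\eta$ at $(m,s)$* if, for some constant $A>0$,

$$\mathbb E\,\Delta\big(A^{-1}\mathcal R_{\mathbf z}(s\,\cdot),g\big)<\eta .$$

By convexity, $A^{-1}\mathcal R_m(s\,\cdot)$ then satisfies the same bound. We call $\rho$ *universal* for a positive sequence $(s_m)$ if, for all $g$ and $\eta>0$, it draws $g$ within $\eta$ at $(m,s_m)$ for infinitely many $m$.

In this section $K$ is $\mathcal C^\infty$ and strictly positive definite.

**Theorem 1.** *A universal measure for $(s_m)$ exists if and only if $\liminf ms_m=0$. In that case it can be taken noise-free, with $\|f_\rho\|_K\le1$, and with $\rho_X$ purely atomic and of full support.*

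The idea is the following. Two inputs at distance about $\sqrt s$ give $T$ an eigenvalue of order $s$. Many such pairs make the prediction at a further point $t$ an arbitrary function of $\gamma/s$. If $t$ has mass $p$ with $s\ll p\ll1/m$, it is rarely sampled and yet carries almost all of the error.

Fix an open segment in the interior of $X$ and identify it with a real interval. The map $x\mapsto K_x\in\mathcal H_K$ is $\mathcal C^\infty$ on it (see [**10**, Section 4.3]). Write $K'_x$ for its derivative.

**Lemma 2.** *Let $X_0\subset X$ be finite and $N\ge1$. There are distinct points $a_1,\dots,a_N,t\notin X_0$ of the segment, and weights $w_j>0$, with the following properties.*

(a) *The vectors $K_x$ $(x\in X_0)$, $K_{a_j}$, $K'_{a_j}$ are linearly independent.*

(b) *Let $V$ be the span of the $K_x$ $(x\in X_0)$ and the $K_{a_j}$. Let $v_j$ be the component of $K'_{a_j}$ in $V^\perp$, and put $S=\sum_jw_jv_j\otimes v_j$. Then $S$ has distinct eigenvalues $\beta_0=0,\beta_1,\dots,\beta_N$, with eigenvectors $\varphi_i\in V^\perp$ such that $\varphi_i(t)=1$.*

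*Proof.* Let $\Phi(x)$ be the component of $K_x$ orthogonal to all $K_{x'}$, $x'\in X_0$. On no interval does $\Phi$ take its values in a finite-dimensional space.

There is a point $a$ at which $\Phi,\Phi',\dots,\Phi^{(2N)}$ are independent. Otherwise, let $k\ge1$ be least such that $\Phi,\dots,\Phi^{(k)}$ are dependent everywhere. On an interval where the first $k$ are independent, $\Phi$ solves a linear differential equation of order $k$ with continuous scalar coefficients. It then stays in the span of its initial data, a contradiction.

Take distinct $a_1,\dots,a_N,t\notin X_0$ close to $a$, and list the nodes

$$(\xi_0,\dots,\xi_{2N})=(a_1,\dots,a_N,a_1,\dots,a_N,t).$$

As the nodes tend to $a$, every divided difference of order $k$ tends to $\Phi^{(k)}(a)/k!$. So the divided differences $\Phi[\xi_0,\dots,\xi_k]$, $k\le 2N$, are independent, which gives (a). Let $e_0,\dots,e_{2N}$ be their Gram–Schmidt vectors. By Newton's interpolation formula,

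$$e_k(t)=\langle e_k,\Phi(t)\rangle=\big\langle e_k,\Phi[\xi_0,\dots,\xi_{k-1},t]\big\rangle\prod_{i<k}(t-\xi_i).$$

The inner product on the right has a positive limit. Fix the nodes so that all $e_k(t)\ne0$.

Up to signs, $e_N,\dots,e_{2N-1}$ are the Gram–Schmidt vectors of $v_1,\dots,v_N$, and $Se_{2N}=0$. Put $w_j=\tau^j$ and let $\tau\to0$. The sum of the first $j$ terms of $S$ has nonzero eigenvalues at least $c\tau^j$, and the other terms are $O(\tau^{j+1})$. Hence the $j$ largest eigenvalues of $S$ separate from the rest, and their eigenspace tends to the span of $v_1,\dots,v_j$. So the nonzero eigenvalues are simple and their eigenvectors tend to $e_N,\dots,e_{2N-1}$. Fix a small $\tau$ and normalize at $t$. □

**Lemma 3.** *Given $g$ and $\eta>0$, there is $N\ge1$ with the following property. For any distinct $\beta_1,\dots,\beta_N>0$ and all large $b$, some function*

$$F(u)=c_0+\sum_{i=1}^Nc_i\frac u{u+b\beta_i}$$

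*satisfies $\Delta(F^2,g)<\eta$ and $F(\infty)>\sqrt{g(1)}$.*

*Proof.* Approximate $\sqrt{g(\min\{u,1\})}$ on $[0,2]$ by a polynomial positive there, and add $(2u/3)^N$ with $N$ large. This gives a polynomial $P$ of degree $N$, positive on $[0,\infty)$, with $\Delta(P^2,g)<\eta$. Put

$$F(u)=P(u)\prod_{i=1}^N\Big(1+\frac u{b\beta_i}\Big)^{-1}.$$

The partial fractions of $F(u)/u$ give the stated form, and $F\to P$ locally uniformly as $b\to\infty$. Since $P\ge c(1+u)^N$ for some $c>0$,

$$F(u)\ge c\prod_i\frac{1+u}{1+u/(b\beta_i)} .$$

For large $b$ the right side increases with $u$, and it exceeds $\sqrt{g(1)}+1$ at a point independent of $b$. Both claims follow. □

**Proposition 2.** *Let $\mu_0$ be a probability measure with finite support $X_0$. Let $f_0$ be a linear combination of the $K_x$, $x\in X_0$, with $0<\|f_0\|_K<1$. Fix $g$, $\eta>0$, and $0<\varepsilon<1-\|f_0\|_K$. Let $m\to\infty$ along a sequence on which $ms_m\to0$. Then, for large $m$, there are a finitely supported probability measure $\mu$ and $f\in\mathcal H_K$, with*

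$$\|\mu-\mu_0\|_1\le3\varepsilon,\qquad\|f-f_0\|_K\le\varepsilon,$$

*such that the noise-free measure given by $(\mu,f)$ draws $g$ within $\eta$ at $(m,s_m)$.*

*Proof of Theorem 1.* Suppose $\liminf ms_m>0$. Take $g$ with $g(\frac12)=g(1)=0$ and $g(\frac34)=1$. If $\rho$ draws $g$ within $\eta$ at $(m,s_m)$, Proposition 1 gives

$$1-\eta\le2\eta\big(1+2\kappa^2/(ms_m)\big)^4 .$$

For small $\eta$ this fails for all large $m$.

Now suppose $\liminf ms_m=0$. Consider the pairs $(\mu,f)$ with $\mu$ a purely atomic probability measure and $\|f\|_K\le1$. They form a closed subset of $\ell^1(X)\times\mathcal H_K$. Let $\mathcal U(g,k)$ consist of the pairs which draw $g$ within $1/k$ at $(m,s_m)$ for some $m\ge k$.

By (1), passing from $(\mu,f)$ to $(\mu',f')$ changes the error curve of any given inputs by at most $\kappa^2(\|\mu-\mu'\|_1+2\|f-f'\|_K)$, uniformly in $\gamma$. The curves are bounded by $\kappa^2$, and the law of the inputs changes by at most $m\|\mu-\mu'\|_1$. Hence $\mathcal U(g,k)$ is open. It is dense by Proposition 2, since the pairs $(\mu_0,f_0)$ there are dense.

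The pairs for which $\mu$ charges a given nonempty open set also form an open dense set. Apply Baire's theorem to a countable dense family of $g$, all $k$, and a countable base of $X$. □

*Proof of Proposition 2.* Take $N$ from Lemma 3 and apply Lemma 2. Take $b$ and $F$ from Lemma 3, and absorb $b$ into the weights $w_j$. Put

$$f_1=\alpha\sum_{i=0}^Nc_i\varphi_i,\qquad f=f_0+f_1,$$

with $\alpha>0$ so small that $\|f_1\|_K\le\varepsilon$. None of this depends on $m$. Now let $s=s_m$, $h_j=\sqrt{4Nw_js/\varepsilon}$, $p=\sqrt{s/m}+m^{-2}$, and

$$\nu=(1-\varepsilon)\mu_0+\frac\varepsilon{2N}\sum_j(\delta_{a_j}+\delta_{a_j+h_j}),\qquad\mu=(1-p)\nu+p\,\delta_t,\qquad A=p\alpha^2 .$$

Then $mp\to0$, $s/p\to0$, and

$$\mathcal R_{\mathbf z}(\gamma)=p\,r(t)^2+(1-p)\int r^2d\nu.\tag{2}$$

Call a sample *regular* if it omits $t$ and the frequency of each atom of $\nu$ is within $m^{-1/3}$ of its mass. This has probability tending to one. The following limits are uniform over regular samples.

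If $a_j$ and $a_j+h_j$ have frequencies $\omega$ and $\omega'$, they contribute to $T$ the operator

$$(\omega+\omega')\,k_j\otimes k_j+\frac{\omega\omega'h_j^2}{\omega+\omega'}\,k_j'\otimes k_j' .$$

Here $k_j$ is the weighted mean of $K_{a_j}$ and $K_{a_j+h_j}$, and $k'_j$ is their difference quotient. Thus $T/s=\sum_l\lambda_l\,\psi_l\otimes\psi_l$, where the family $(\psi_l)=(K_x,k_j,k'_j)$ tends to the independent family of Lemma 2(a). The coefficient belonging to $k'_j$ tends to $w_j$, and all other coefficients tend to infinity.

The pseudoinverse of $T/s$ is $J=\sum_l\lambda_l^{-1}\psi_l^*\otimes\psi_l^*$, where $(\psi_l^*)$ is the dual basis in the span. It follows that $J\to S^+$ in norm. Also, the projection $\Pi$ on the range of $T$ tends to the projection on $V+\operatorname{span}\{v_j\}$. For $\gamma=su$,

$$r=(\mathrm{Id}-\Pi)f+uJ(\mathrm{Id}+uJ)^{-1}f .$$

The limiting operator annihilates $f_0$ and multiplies $\varphi_i$ by $u/(u+\beta_i)$. Therefore, for every fixed $U$,

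$$r(t)\to\alpha F(u)\quad\text{uniformly for }0<u\le U.\tag{3}$$

We next consider larger $\gamma$. The function $f_1$ vanishes on $X_0$ and at the $a_j$, so $\langle Tf_1,f_1\rangle=O(s)$. The function $f_0$ lies in the range of $T$, and the formula for $J$ gives $\langle T^+f_0,f_0\rangle=O(1)$. By the spectral theorem,

$$\|r-f_1\|_K\le\sqrt{\langle Tf_1,f_1\rangle/\gamma}+\sqrt{\gamma\langle T^+f_0,f_0\rangle}\le C(u^{-1/2}+\gamma^{1/2}).$$

Since $f_1(t)=\alpha F(\infty)>\alpha\sqrt{g(1)}$, we can fix $U\ge1$ and $\bar\gamma>0$ such that $\mathcal R_{\mathbf z}(\gamma)\ge Ag(1)$ for $Us\le\gamma\le\bar\gamma$. For $\gamma\ge\bar\gamma$,

$$\mathcal R_{\mathbf z}(\gamma)\ge\tfrac12\langle Tr,r\rangle\ge\tfrac12\Big(\frac{\bar\gamma}{\bar\gamma+\kappa^2}\Big)^2\langle Tf,f\rangle .$$

This stays away from zero, because $f=f_0\not\equiv0$ on $X_0$. Since $A\to0$, it too exceeds $Ag(1)$ for large $m$.

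Finally, consider the larger event that each atom of $\nu$ has frequency at least half its mass. On it, (1) gives $\int r^2d\nu\le s=o(A)$ for $\gamma\le s$. With (2) and (3), this shows that

$$\Delta\big(A^{-1}\mathcal R_{\mathbf z}(s\,\cdot),g\big)\le\Delta(F^2,g)+o(1)$$

for regular samples, and that the left side is bounded on the larger event. Off that event it is $O(1/p)=O(m^2)$, while the probability is $O(e^{-cm})$. Taking expectations completes the proof. □

**Corollary 1.** *Let $\rho$ be universal, let $\Gamma\subset(0,1)$ be nonempty and compact, and let $\eta,\delta\in(0,1)$ and $L>1$. For infinitely many $m$, with confidence $1-\delta$,*

$$\mathcal R_{\mathbf z}(\gamma)\le(1+\eta)\inf\mathcal R_{\mathbf z}\quad\text{for all }\gamma\in s_m\Gamma,$$

$$\mathcal R_{\mathbf z}(\gamma)\ge L\inf\mathcal R_{\mathbf z}>0\quad\text{whenever }\operatorname{dist}(\gamma/s_m,\Gamma)\ge\eta,$$

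*where the infimum is over all positive parameters.*

*Proof.* Take $g=1+C\operatorname{dist}(\cdot,\Gamma)$ with $C\eta\ge2L$ and $g(1)\ge2L+1$. Draw it within $\delta\eta/3$ and apply Markov's inequality. □

**Remark 1.** Take $\Gamma=\{\frac14,\frac34\}$ and $\eta\le\frac14$. A deterministic bound valid at $s_m/2$ with confidence greater than $\delta$ is at least $2LA$ there. If the bound first decreases and then increases, it is also at least $2LA$ at one of $s_m/4$ and $3s_m/4$. Yet, with confidence $1-\delta$, both of these are nearly best parameters and have error at most $2A$.

## 4. Counting the Minima for One Sample

Theorem 1 does not say how many examples a given shape requires. We now fix $m$ and allow any Mercer kernel.

**Theorem 2.** (i) *For all $K$, $\rho$, and $\mathbf z$, the curve $\mathcal R_{\mathbf z}$ is constant or has at most $m$ local minima.*

(ii) *For all $m$, $\delta>0$, and $L>1$, there are a noise-free linear problem and $s>0$ such that, with confidence $1-\delta$, $\mathcal R_{\mathbf z}$ has $m$ local minima and $m-1$ peaks of height $L$ in $[s,2s]$.*

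For (ii) we show that regularized least squares can imitate an ordered product of matrices. This will be used again in Section 5.

Let $B_1,\dots,B_N$ be real $d\times d$ matrices of rank one, $W$ a $d\times d$ matrix, and $\xi\in\mathbb R^d$. Make $m$ independent draws from a probability $\nu$ on $\{1,\dots,N\}$, and lose each with probability $q\in[0,1)$. Let $n_i$ count the retained draws equal to $i$, and define

$$\Psi(u)=\Big\|W\Big(\mathrm{Id}+\frac{n_N}uB_N\Big)\cdots\Big(\mathrm{Id}+\frac{n_1}uB_1\Big)\xi\Big\|^2 .$$

**Proposition 3.** *For every $\eta>0$ there are a noise-free linear problem, numbers $s,A>0$, and a coupling of its sample (with losses) to these draws, such that*

$$\mathbb E\sup_{1\le u\le e}|A^{-1}\mathcal R_{\mathbf z}(su)-\Psi(u)|<\eta .$$

*Proof.* Write $B_i=a_ib_i^{\mathrm T}$. Let $C_{ij}=-b_i^{\mathrm T}a_j$ for $i>j$, and $C_{ij}=0$ otherwise. For small $\varepsilon>0$ put

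$$\Theta=\operatorname{diag}(\varepsilon^i),\qquad G=\sqrt\varepsilon\,\mathrm{Id}+\Theta C\Theta^{-1}+(\Theta C\Theta^{-1})^{\mathrm T}.$$

The off-diagonal entries of $G$ are $O(\varepsilon)$, so $G$ is positive definite. Moreover $\Theta^{-1}G\Theta\to C$ as $\varepsilon\to0$.

Choose a basis $\phi_1,\dots,\phi_N,w$ of $\mathbb R^{N+1}$ with $\langle\phi_i,\phi_j\rangle=G_{ij}$ and $\langle w,\phi_i\rangle=\varepsilon^ib_i^{\mathrm T}\xi$. Define a matrix $U$ by $U\phi_i=-\varepsilon^{-i}Wa_i$ and $Uw=W\xi$, and let $t_1,\dots,t_d$ be its rows. For small $h>0$ take

$$\rho_X=(1-h)\sum_i\nu_i\delta_{h\phi_i}+\frac hd\sum_k\delta_{t_k},\qquad y=\langle w,x\rangle,\qquad s=\frac{h^2}m,\qquad A=\frac hd .$$

The residual vector always satisfies $\|r\|\le\|w\|$. Hence, for fixed $\varepsilon$, the quantity $A^{-1}\mathcal R_{\mathbf z}=\|Ur\|^2+O(h)$ is bounded as $h\to0$. Outside an event of probability at most $mh$, no $t_k$ is drawn. In that case, with $D=\operatorname{diag}(n_i)$,

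$$r=w-\sum_i\varepsilon^i\alpha_i\phi_i,\qquad\alpha=(u+D\Theta^{-1}G\Theta)^{-1}D\,(b_i^{\mathrm T}\xi)_i,\qquad Ur=W\Big(\xi+\sum_i\alpha_ia_i\Big).$$

As $\varepsilon\to0$, uniformly in $u$ and in the finitely many possible $D$, the vector $\alpha$ tends to the solution of

$$\alpha_i=\frac{n_i}u\,b_i^{\mathrm T}\Big(\xi+\sum_{j<i}\alpha_ja_j\Big).$$

For this solution, each partial sum $\xi+\sum_{j\le i}\alpha_ja_j$ is obtained from the preceding one by applying $\mathrm{Id}+n_iB_i/u$. So $\|Ur\|^2\to\Psi(u)$. Choose first $\varepsilon$ and then $h$ small. □

*Proof of Theorem 2.* (i) Let $\lambda_1,\dots,\lambda_k$ be the distinct eigenvalues of $K[\mathbf x]/m$, so $k\le m$. By partial fractions,

$$\mathcal R_{\mathbf z}(\gamma)=c+\sum_i\Big(\frac{a_i}{\gamma+\lambda_i}+\frac{b_i}{(\gamma+\lambda_i)^2}\Big),$$

and therefore

$$-\mathcal R_{\mathbf z}'(\gamma)=\int_0^\infty e^{-\gamma t}\,t\sum_i(a_i+b_it)e^{-\lambda_it}\,dt .$$

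We use two classical forms of Descartes' rule [**8**, Part V, Chapter 1]. The exponential sum, unless identically zero, has at most $2k-1$ real zeros. And a Laplace transform has no more real zeros in its interval of convergence than its integrand has sign changes. So there are at most $2m-1$ critical points. A local maximum separates any two local minima, and (i) follows.

(ii) Take $d=1$, $W=\xi=1$, $q=0$, $\nu$ uniform, and $B_i=-\zeta_i$ with distinct $\zeta_i\in(1,2)$. If $N\ge m^2/\delta$, the draws are distinct with probability at least $1-\delta/2$. Then

$$\Psi(u)=\prod_{i\text{ drawn}}(1-\zeta_i/u)^2$$

has exactly $m$ zeros, all in $(1,2)$. Every nonnegative continuous function close enough to one of these finitely many $\Psi$ has the required minima and peaks. Apply Proposition 3 and Markov's inequality. □

## 5. Estimating the Curvature of the Expected Error

In this section we show that, when examples may be lost, the logarithm of the expected error obeys two differential inequalities. On an interval of unit length in $\ln\gamma$, and up to constants, these are its only restrictions.

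**Theorem 3.** (i) *Let $0<q<1$. For all $K$ and $\rho$, either $\mathcal R_{m,q}\equiv0$, or $\psi(v)=\ln\mathcal R_{m,q}(e^v)$ is finite and satisfies*

$$|\psi'|\le\frac{2m}{\sqrt q},\qquad\psi''\ge-\frac{9m}{4q}.$$

(ii) *Let $0\le q\le\frac12$, and let $\psi\in\mathcal C^2[0,1]$ satisfy*

$$|\psi'|\le\frac m{25},\qquad\psi''\ge-\frac m{25}.$$

*There are a noise-free linear problem and $s,A>0$ such that*

$$\big|\ln\big(A^{-1}\mathcal R_{m,q}(se^v)\big)-\psi(v)\big|\le3\qquad(0\le v\le1).$$

The idea for (i) is that increasing $\gamma$ acts like deleting examples at random, and that the generator of this deletion nearly commutes with its adjoint.

Let $\mathbb H$ be the Hilbert space of square integrable functions of the sample (with losses), taking values in $L^2(\rho_X)$. We write $\|\cdot\|$ for its norm and $|\cdot|$ for the norm of $L^2(\rho_X)$. For a function $Y$ of the sample, let $Y^i$ be its value when the $i$th example is replaced by $\emptyset$, and put $D_iY=Y^i-Y$. Since $\emptyset$ has probability $q$, and $|a-b|^2\le|a|^2/(1-q)+|b|^2/q$,

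$$\|Y^i\|^2\le\|Y\|^2/q,\qquad\|D_iY\|^2\le\|Y\|^2/q.\tag{4}$$

Let $\gamma=e^v$ and $F=f_{\gamma,\mathbf z}-f_\rho$. Take $H$ and $h_i$ from Lemma 1, with $G=K[\mathbf x]$ and $\lambda=\gamma m$. Define the operator $\mathcal D=\sum_ih_iD_i$ on $\mathbb H$. A dot denotes $d/dv$.

**Lemma 4.** *We have $\dot F=\mathcal DF$, $\;\|\mathcal D\|\le m/\sqrt q$, and $\|\dot{\mathcal D}\|\le m/(4\sqrt q)$.*

*Proof.* Write $\mathbf k=(K_{x_i})_i$, so that $f_{\gamma,\mathbf z}=\lambda^{-1}\mathbf k^{\mathrm T}H\mathbf y$. Since $\dot H=H-H^2$, we have $\dot F=-\lambda^{-1}\mathbf k^{\mathrm T}H^2\mathbf y$. By Lemma 1(c),

$$h_iD_iF=-\lambda^{-1}(H\mathbf k)_i(H\mathbf y)_i .$$

Summing over $i$ gives the identity. The bounds follow from (4), $h_i\le1$, and $0\le\dot h_i\le\frac14$. □

**Lemma 5.** *For every $Y\in\mathbb H$,*

$$\|\mathcal D^*Y\|^2\le\|\mathcal DY\|^2+\frac{7m}{4q}\|Y\|^2 .$$

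*Proof.* Expand

$$\|\mathcal D^*Y\|^2=\sum_{i,j}\langle D_i^*(h_iY),D_j^*(h_jY)\rangle .$$

By (4), the diagonal terms add up to at most $m\|Y\|^2/q$.

For $i\ne j$, the operators $D_i^*$ and $D_j$ act on different coordinates of a product space, so they commute. The $(i,j)$ term therefore equals $\langle D_j(h_iY),D_i(h_jY)\rangle$. By Lemma 1(c),

$$D_i(h_jY)=h_jD_iY-\frac{H_{ij}^2}{h_i}Y^i,$$

and similarly with $i$ and $j$ exchanged. The product of the two leading parts is the $(i,j)$ term of $\|\mathcal DY\|^2$. Since $H_{ij}^2\le h_ih_j$, the other three products are bounded, before taking expectations, by

$$H_{ij}^2\big(|D_iY||Y^j|+|Y^i||D_jY|+|Y^i||Y^j|\big)\le H_{ij}^2(Z_i+Z_j),$$

where $Z_i=\frac12|D_iY|^2+|Y^i|^2$. By Lemma 1(a), the sum over $i\ne j$ is at most $\frac12\sum_iZ_i$. By (4), its expectation is at most $3m\|Y\|^2/(4q)$. The diagonal terms of $\|\mathcal DY\|^2$ are nonnegative, so the lemma follows. □

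*Proof of Theorem 3(i).* Let $R=\|F\|^2$. Then $\dot R=\langle(\mathcal D+\mathcal D^*)F,F\rangle$, so $|\dot R|\le2mR/\sqrt q$. In particular, $R$ vanishes identically or nowhere. Differentiating again,

$$\ddot R=2\langle\dot{\mathcal D}F,F\rangle+\|(\mathcal D+\mathcal D^*)F\|^2+\|\mathcal DF\|^2-\|\mathcal D^*F\|^2 .$$

The second term is at least $\dot R^2/R$, by the Cauchy–Schwarz inequality. Lemmas 4 and 5 now give

$$\ddot R\ge\frac{\dot R^2}R-\Big(\frac1{2\sqrt q}+\frac7{4q}\Big)mR .\qquad\square$$

For the converse we need to approximate a convex function by the logarithm of an exponential sum.

**Lemma 6.** *Let $\chi$ be convex and $\mathcal C^1$ on a compact interval of length at most $\frac83$, with $-m\le\chi'\le0$. There are $c_0,\dots,c_m\ge0$ such that, on that interval,*

$$\Big|\ln\sum_jc_je^{-j\zeta}-\chi(\zeta)\Big|\le2.6 .$$

*Proof.* To each tangent $l$ of $\chi$ attach the relatively open interval $\{l>\chi-1\}$. Take a minimal finite subcover, with tangents $l_1,l_2,\dots$ at points $t_1<t_2<\cdots$. By minimality, no point lies in three of the intervals.

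Convexity gives $l_i(t_i)\ge l_{i+1}(t_i)\ge l_{i+2}(t_i)$. Hence $l_{i+2}\le l_i-1$ at $t_i$. Comparing slopes, the same holds everywhere to the left of $t_i$. The symmetric statement holds on the right. Therefore

$$e^{-1}\le\sum_ie^{l_i-\chi}\le\frac4{1-e^{-1}}<e^{1.9}.$$

Round each slope to the nearest integer, keeping the value at the midpoint of the domain. This changes each $l_i$ by at most $\frac23$. □

*Proof of Theorem 3(ii).* Let $u=e^v$ and $Q=q+(1-q)(1-\frac1{4u})^2$. We first show that, for any $c_j\ge0$, the function

$$\sum_{j=0}^mc_ju^{-2j}Q^{m-j}\tag{5}$$

is a uniform limit on $[1,e]$ of rescaled expected errors.

Use Proposition 3 in $\mathbb R^{m+1}$, with basis $e_0,\dots,e_m$ and $\xi=e_0$. Take $N_0$ indices with $B_i=-\frac14e_0e_0^{\mathrm T}$, sharing equally the mass $1-m\varepsilon$. Follow them by $m$ indices of mass $\varepsilon$ each, with $B_{N_0+j}=e_je_{j-1}^{\mathrm T}$. Before $W$ is applied, the $j$th coordinate of the product is

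$$u^{-j}\,n_{N_0+1}\cdots n_{N_0+j}\prod_{i\le N_0}\Big(1-\frac{n_i}{4u}\Big).$$

It is bounded in terms of $m$ alone, and it vanishes off the event $\Omega_j=\{n_{N_0+1}\cdots n_{N_0+j}\ne0\}$.

Condition on $\Omega_j$, and let $\varepsilon\to0$ and $N_0\to\infty$. With probability tending to one, these $j$ counts equal $1$, and each of the other $m-j$ draws is lost or takes its own index $i\le N_0$. In the limit, these draws are lost independently with probability $q$. So the conditional mean square of the coordinate tends to $u^{-2j}Q^{m-j}$. Taking $W$ diagonal, with $W_{jj}^2=c_j/\operatorname{Prob}(\Omega_j)$, gives (5).

Put $\omega=\ln Q$ and $\zeta=2v+\omega$. Then (5) equals $e^{m\omega}\sum_jc_je^{-j\zeta}$. With $t=e^{-v}/4$ we have $Q'=2(1-q)t(1-t)$ and $Q''=-2(1-q)t(1-2t)$. Since $\frac9{16}\le Q\le1$, it follows that

$$0.08\le\omega'\le\tfrac23,\qquad\omega''\le-0.07\qquad(0\le v\le1).$$

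Regard $\chi=\psi-m\omega$ as a function of $\zeta$, on an interval of length at most $\frac83$. Its slope

$$\frac{d\chi}{d\zeta}=\frac{\psi'-m\omega'}{2+\omega'}$$

lies in $[-m,0]$. The derivative of this slope has the sign of

$$\psi''(2+\omega')-(2m+\psi')\omega''\ge\big(-\tfrac8{75}+1.96\cdot0.07\big)m>0 .$$

So Lemma 6 applies, and a sufficiently close approximation of (5) completes the proof. □

**Corollary 2.** *Let $q=\frac12$ and $L\ge2$. The largest number $k$ of peaks of height $L$ that $\mathcal R_{m,q}$ can have in an interval $[s,es]$ satisfies*

$$\Big\lfloor\frac1{80}\sqrt{\frac m{\ln L}}\Big\rfloor\le k\le\frac34\sqrt{\frac m{\ln L}} .$$

*The lower bound also holds for $q=0$.*

*Proof.* If $\psi''\ge-9m/2$, then on an interval of length $w$ the function $\psi$ exceeds its chord by at most $9mw^2/16$. So the base of each peak has length at least $\frac43\sqrt{\ln L/m}$ in the variable $v$. For the lower bound, apply Theorem 3(ii) to $\psi(v)=-(4+\frac12\ln L)\cos2\pi kv$. □

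**Remark 2.** For $q=0$, neither inequality in Theorem 3(i) holds with a constant depending only on $m$. Indeed, Proposition 3 with $N=d=1$ and $B_1=-2/m$ produces $(1-2/u)^2$ as a limit of expected errors, and this function has an isolated zero.

## 6. Counting the Peaks in the Presence of Noise

We return to samples without losses. Fix $0<\sigma<M$, $\ell>1$, and $L>1$. Let $k_m$ be the largest number of peaks of height $L$ that $\mathcal R_m$ can have in an interval $[s,\ell s]$. The maximum is over all $s$, all Mercer kernels, and all $\rho$ with $|y|\le M$ and conditional variance at least $\sigma^2$.

At positive points, the Green function of the slit plane $\Omega=\mathbb C\setminus(-\infty,0]$ is

$$\mathcal G(u,u')=\ln\left|\frac{\sqrt u+\sqrt{u'}}{\sqrt u-\sqrt{u'}}\right| .$$

Let $I=I(\ell)$ be the minimum of $\iint\mathcal G\,d\mu\,d\mu$ over probability measures on $[1,\ell]$. We use Frostman's theorem: the minimizer $\mu_*$ satisfies $\int\mathcal G(u,\cdot)\,d\mu_*\le I$ for all $u\in[1,\ell]$ (see [**9**, Section II.5]). Classically, $I$ is the modulus of the ring $\Omega\setminus[1,\ell]$, namely

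$$I(\ell)=\pi\,\frac{\mathbf K(\ell^{-1/2})}{\mathbf K(\sqrt{1-1/\ell})},$$

where $\mathbf K(r)$ is the complete elliptic integral of the first kind with modulus $r$.

**Theorem 4.** *For fixed $\sigma$, $M$, $\ell$, and $L$ as above,*

$$\lim_{m\to\infty}\frac{k_m}{\ln m}=\frac1{2I(\ell)} .$$

The effect of noise is isolated in the next lemma.

**Lemma 7.** *The function $R(u)=\mathcal R_m(su)$ extends holomorphically to $\Omega$. Let $R_*=\min_{[1,\ell]}R$. On each compact subset of $\Omega$ we have $|R|\le CmR_*$, where $C$ depends only on that subset, $\ell$, and $M/\sigma$.*

*Proof.* Consider the operator $W(u)=\mathbf k^{\mathrm T}(msu+K[\mathbf x])^{-1}$ from $\mathbb C^m$ to the complex space $L^2(\rho_X)$. The extension is $R(u)=\mathbb E\int(W(u)\mathbf y-f_\rho)^2d\rho_X$. Note that

$$W(u)=W(1)(ms+K[\mathbf x])(msu+K[\mathbf x])^{-1}.$$

Hence, in the Hilbert–Schmidt norm, $\|W(u)\|\le c(u)\|W(1)\|$, where $c(u)=\sup_{\lambda\ge0}(1+\lambda)/|u+\lambda|$ is locally bounded on $\Omega$. On $[1,\ell]$ we also have $\|W(1)\|/\ell\le\|W(u)\|\le\|W(1)\|$.

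Let $V=\mathbb E\|W(1)\|^2$. The noise alone gives $R_*\ge\sigma^2V/\ell^2$. Comparing $u$ with a point where $R_*$ is attained, and using $\|\mathbf y\|^2\le mM^2$, we get

$$|R(u)|\le2R_*+2mM^2(c(u)+1)^2V .\qquad\square$$

*Proof of Theorem 4.* We begin with the upper bound. Suppose $R$ has $k\ge1$ peaks in $[1,\ell]$. Then $R_*>0$ by Lemma 7. The mean value theorem gives $\xi_1<\dots<\xi_{2k}$ at which $R'$ alternates in sign, with $|R'(\xi_j)|\ge(L-1)R_*/\ell$. Between them lie zeros $\zeta_1,\dots,\zeta_{2k-1}$ of $R'$.

Fix a small $\varepsilon>0$. Map $\Omega$ conformally on the unit disk and pull back a slightly smaller concentric disk. This gives a relatively compact subdomain whose Green function is at least $\mathcal G-\varepsilon$ on $[1,\ell]^2$. On this subdomain $|R'|=O(mR_*)$, by Lemma 7 and Cauchy's estimate. Divide $R'$ by the Blaschke factors of the $\zeta_i$ and apply the maximum principle. We obtain

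$$\sum_i\big(\mathcal G(\xi_j,\zeta_i)-\varepsilon\big)\le\ln m+C_\varepsilon\qquad(j=1,\dots,2k).$$

Since $\mathcal G$ has a positive minimum on $[1,\ell]^2$, this shows that $k_m$ is finite. Averaging over $j$ gives

$$\frac1{2k(2k-1)}\sum_{i,j}\mathcal G(\xi_j,\zeta_i)\le\varepsilon+\frac{\ln m+C_\varepsilon}{2k-1}.$$

The two sets of points interlace. So, as $k\to\infty$, their normalized counting measures have common weak limits along subsequences. Since $\mathcal G$ is lower semicontinuous, the lower limit of the left side is at least $I$. Letting $\varepsilon\to0$, we get $\limsup k_m/\ln m\le1/(2I)$.

For the lower bound, fix $0<\varepsilon<1$ and let $n=\lfloor(1-\varepsilon)\ln m/(2I)\rfloor$. Choose $u_1<\dots<u_n$ in $[1,\ell]$ minimizing $\sum_{i\ne j}\mathcal G(u_i,u_j)$. Each $u_j$ minimizes $\sum_{i\ne j}\mathcal G(\cdot,u_i)$ on $[1,\ell]$. Integration against $\mu_*$ shows that this minimum is at most $nI$. Hence the functions

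$$P_j(u)=\prod_{i\ne j}\frac{\sqrt u-\sqrt{u_i}}{\sqrt u+\sqrt{u_i}}$$

satisfy $|P_j(u_j)|\ge e^{-nI}$, while $|P_j|\le1$ on $\Omega$. Put

$$\phi(u)=\frac{e^{-nI}}{n(1+\sqrt u)^4}\sum_j(-1)^j\frac{P_j(u)}{P_j(u_j)} .$$

The values $\phi(u_j)$ alternate in sign and have modulus at least $ce^{-nI}/n$, with $c$ depending only on $\ell$. Since $|\phi(u)|\le|1+\sqrt u|^{-4}$, Cauchy's formula along the slit gives

$$\phi(u)=\int_0^\infty\frac{Y(\tau)}{u+\tau}\,\frac{d\tau}{(1+\tau)^2}$$

for a continuous real function $Y$ with $|Y|\le1$.

Choose $\tau_1,\dots,\tau_N>0$ whose empirical measure tends to $d\tau/(1+\tau)^2$ as $N\to\infty$. We define a linear problem in $\mathbb R^N$. The points $h\sqrt{\tau_i}\,e_i$ share equally the mass $1-h$, and $f_\rho$ equals $(M-\sigma)Y(\tau_i)$ there. The point $t=\sum_ie_i/\sqrt{\tau_i}$ has mass $h$, and $f_\rho(t)=0$. The noise is $\pm\sigma$ with equal probabilities, and $s=h^2/m$.

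Since $\|f_{\gamma,\mathbf z}\|_K^2\le M^2/\gamma$, the quantity

$$h\,\mathcal R_{\mathbf z}(su)=\big(hf_{su,\mathbf z}(t)\big)^2+O(h)$$

is bounded on $[1,\ell]$ as $h\to0$. So the samples containing $t$, whose probability is at most $mh$, contribute nothing in the limit. For any other sample, with indices $i_1,\dots,i_m$ and multiplicities $n_i$,

$$hf_{su,\mathbf z}(t)=\sum_{l=1}^m\frac{y_l}{u+n_{i_l}\tau_{i_l}} .$$

This sum is bounded by $mM$, and an index is repeated with probability at most $m^2/N$. As $N\to\infty$ we may therefore replace each $n_{i_l}$ by $1$. The terms are then independent and bounded by $M$, and their mean tends uniformly to $(M-\sigma)\phi(u)$. Taking $N$ large and then $h$ small, we obtain

$$\big|h\,\mathcal R_m(su)-m^2(M-\sigma)^2\phi(u)^2\big|\le mM^2+1\qquad(1\le u\le\ell).$$

At the zeros of $\phi$ between the $u_j$, this makes $h\mathcal R_m=O(m)$. At the $u_j$ it makes $h\mathcal R_m$ at least a constant times $m^{1+\varepsilon}/n^2$. So $k_m\ge n-2$ for large $m$. Let $\varepsilon\to0$. □

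*Proof of the Main Result.* The four parts are Theorem 1, Theorem 2, Corollary 2, and Theorem 4, respectively. □

## 7. Final Remarks

(1) Error curves with several minima are known. Yilmaz and Heckel [**13**] obtain multiple descent in $\gamma$ for a Gaussian linear model, by superposing bias–variance tradeoffs at different scales. Stephenson, Frangella, Udell, and Broderick [**11**] show that the cross-validation loss of ridge regression need not be quasiconvex. Closest in spirit to Theorem 1 is the work of Chen, Min, Belkin, and Karbasi [**3**]. They prescribe the ascents and descents of the error of unregularized regression as a function of the dimension. Theorem 1 instead prescribes the whole graph as a function of $\gamma$, for a given kernel and with one measure.

In the other direction, Li, Gan, Shi, and Lin [**6**] show that the error is asymptotically the sum of an increasing bias and a decreasing variance. They assume power-law eigenvalue decay and regular eigenfunctions, and work in a suitable range of $\gamma$. Such a sum has no peak of height $2$, so the peaks counted here cannot come from superposing tradeoffs. We know of no earlier sharp counts of them in terms of $m$.

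(2) Several tools are borrowed. Proposition 1 uses the leave-one-out and exchangeability arguments of Zhang [**14**] and of Mourtada and Rosasco [**7**]. Rare inputs of high leverage are a familiar source of lower bounds for least squares; see Vaškevičius and Zhivotovskiy [**12**]. The identity in Lemma 4 is an infinitesimal relative of the representation of least squares solutions as averages over subsystems [**2**]. Its use in Theorem 3 follows the logarithmic convexity method of Agmon and Nirenberg [**1**]. Lemma 6 is in the manner of Erdős and Kővári [**5**], and the extremal points of Section 6 are the usual Fekete points for a Green potential.

(3) The examples rely on irregular input distributions, and in Theorem 3(ii) the expectation is carried by rare samples. They limit what can be proved for general $\rho$, which is the setting of [**4**]. They do not conflict with sharper results for regular designs.

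One count remains open. For exactly $m$ examples and no lower bound on the noise, Corollary 2 gives expected error curves with on the order of $\sqrt m$ peaks in $[s,es]$. We have proved the matching upper bound only when examples may be lost.
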